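# Absolutely expedient learning of Nash equilibria with probability one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of learning automata repeatedly plays a finite game with random payoffs, each automaton observing only its own action and payoff. We give one absolutely expedient algorithm with which the team converges almost surely to a pure Nash equilibrium whenever every product set of actions that is closed under improving deviations contains such an equilibrium. This class of games is strictly larger than the weakly acyclic class. For games without ties the condition is also necessary, for all algorithms built from Aso–Kimura updates. We then consider algorithms that repeat a single update with a constant learning parameter and slow down at the boundary with an exponent $\nu$. Almost sure convergence in all generalised ordinal potential games, ties included, holds for every value of the parameter if and only if $1<\nu<2$.

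**Keywords.** Nash equilibria; learning automata; absolute expediency; almost sure convergence.

## 1. Introduction

We study how the players of a finite game can find a Nash equilibrium by repeated play, when the payoffs are random and each player observes nothing but his own action and his own payoff. Each player is modelled by a learning automaton [13]. We require its algorithm to be absolutely expedient: against opponents who hold their strategies fixed, every update must raise the player's payoff on average. This rules out the usual device of pulling the strategy towards uniform experimentation.

Phansalkar, Sastry and Thathachar [15] analysed such teams through the ordinary differential equation (ODE) obtained as the learning parameter tends to zero. Under two additional conditions on the updates, their Theorems 4.2 and 4.3 give instability of non-Nash stationary points, stability of strict equilibria, and convergence in games with a weighted potential. The ODE does not, however, determine the limit of the algorithm for a given parameter. The linear reward-inaction algorithm $L_{R-I}$ meets their hypotheses, yet it locks on to an inferior action with positive probability even when there is one player (see [10, 14]).

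For one player this defect can be removed by slowing the algorithm down, according to time or to the state [8, 10, 14]. In games the usual remedy is a perturbation. Mutations can exclude non-Nash limits [7], and exponential weights with forced exploration converge almost surely in generic potential games [9]. Weakly acyclic games can be learnt with experimentation [2, 11] and, in the sense of stochastic stability, by perturbed automata with aspiration levels [6]. Rules that let a dissatisfied player adopt an arbitrary action cover further games [17, 18]. These schemes for games give up absolute expediency. For unperturbed regularised learning, with or without noise in the payoffs, the stable faces of the strategy space are known to be those closed under better replies [1, 5, 16], but this is a local statement.

Here we keep absolute expediency and prove global convergence of the random process itself. Our first result identifies the games in which this is possible. One algorithm, which uses no knowledge of the game, finds a pure equilibrium almost surely in a class strictly larger than the weakly acyclic games. In a game without ties outside this class, no way of choosing among the updates of [15] succeeds from all initial states. Our second result stays within the setting of [15], where each player repeats one update with a constant parameter. We find the exact range of boundary exponents that gives convergence in all generalised ordinal potential games. The players may use different algorithms, and the equilibria need not be strict. To our knowledge both results are new.

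The classes of games are defined in §2 and the classes of algorithms in §3. Section 4 contains the theorems and their proofs, and §5 discusses their scope.

## 2. Problem formulation

Player $i$, $1\le i\le N$, has a finite set $S_i$ of $m_i\ge2$ actions. Put $m=\max_i m_i$. When the profile $a\in\prod_i S_i$ is played, the payoff vector $(r_1,\dots,r_N)$ is drawn, independently of the past, from a law that depends only on $a$. Its components may be dependent or deterministic. They lie in $R=[\rho,1]$, where $0\le\rho<1$. We write
$$d^i(a)=E[r_i\mid a],\qquad d_*=\min_{i,a}d^i(a),$$
and assume $d_*>0$. A player can always arrange this by working with $(1+r_i)/2$.

Let $\mathbf K$ be the set of tuples $P=(p_1,\dots,p_N)$ of mixed strategies, and $\mathbf K^\circ$ the subset on which every probability $p_{is}$ is positive. Profiles are identified with the corners of $\mathbf K$. Let $h_{is}(P)$ be the expected payoff of player $i$ when he plays $s$ and the others follow $P$.

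DEFINITION 2.1

*A move from $a$ to $(s,a_{-i})$ is an* **improvement step** *if its gain $d^i(s,a_{-i})-d^i(a)$ is positive. A* **pure Nash equilibrium** *is a profile with no improvement step. The game has the* **finite improvement property** *if there is no cycle of improvement steps. It is* **weakly acyclic** *if from every profile some sequence of improvement steps leads to a pure Nash equilibrium. It has* **no ties** *if no move with $s\ne a_i$ has gain zero.*

We denote by $\Delta$ the least gain of an improvement step, with $\Delta=1$ if there is none. The games with the finite improvement property are the generalised ordinal potential games [12]. They include the games of [15, Theorem 4.3], and they are weakly acyclic.

DEFINITION 2.2

*A* **block** *is a product $B=\prod_i B_i$ of nonempty sets $B_i\subset S_i$. It is* **closed** *if no improvement step leaves it. It is* **strictly closed** *if $d^i(s,a_{-i})<d^i(a)$ for all $a\in B$, all $i$ and all $s\notin B_i$. The game has the* **block property** *if every closed block contains a pure Nash equilibrium.*

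Strictly closed blocks are the sets closed under better replies of Ritzberger and Weibull [16]. Without ties, closed and strictly closed mean the same. A weakly acyclic game clearly has the block property. The converse is false.

*Example* 2.1. Consider the symmetric two-player game with payoff matrix
$$\frac14\begin{pmatrix}1&3&4&1\\4&1&3&2\\3&4&1&3\\2&2&2&4\end{pmatrix},$$
where the row is the player's own action and the column is his opponent's. As in Shapley's well-known game, the six off-diagonal profiles of $\{1,2,3\}^2$ form a cycle that no improvement step leaves. So the game is not weakly acyclic.

Suppose a closed block omits the equilibrium $(4,4)$. Then neither player has action 4 in it. Hence it contains no profile $(j,j)$, since action 4 improves on these for $j\le3$. It therefore meets the cycle and contains all of it. Being a product, it then contains $(1,1)$, a contradiction. Thus the block property holds.

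At each instant $k=1,2,\dots$ the players draw their actions independently according to the current state $P(k)$. The problem is to make $P(k)$ converge almost surely to a pure Nash equilibrium from every initial state in $\mathbf K^\circ$.

## 3. Learning automata

We drop the player's index in this section. Suppose an automaton with action probabilities $p$ plays $j$ and receives $r$. The updates considered in [15] are
$$p_s\leftarrow p_s-b\,\phi_{js}\quad(s\ne j),\qquad p_j\leftarrow p_j+b\sum_{s\ne j}\phi_{js},\qquad \phi_{js}=r\alpha_{js}(p)-(1-r)\beta_{js}(p). \tag{1}$$
Here $0<b<1$. The functions $\alpha,\beta$ are measurable and non-negative, with $\alpha_{js}\le p_s$ and $\sum_{s\ne j}\beta_{js}\le p_j$. They satisfy the conditions of Aso and Kimura [3]:
$$\sum_{s\ne j}p_s\alpha_{sj}=\sum_{s\ne j}p_j\alpha_{js},\qquad \sum_{s\ne j}p_s\beta_{sj}=\sum_{s\ne j}p_j\beta_{js}\qquad\text{for all } j. \tag{2}$$
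The $L_{R-I}$ update has $\alpha_{js}=p_s$ and $\beta=0$.

DEFINITION 3.1

*A* **switching algorithm** *makes an update (1) satisfying (2) at every instant. The triple $(b,\alpha,\beta)$ is chosen before the play, and may depend on the time, the player's own history and private randomisation. A* **fixed algorithm** *always uses the same triple.*

Put $w_{js}=p_j(\alpha_{js}+\beta_{js})$, and let $h_s$ be the current expected payoff of action $s$. The next lemma is the form of [15, Lemma 4.1] for sets of actions.

*Lemma* 3.1. *For any set $A$ of actions, $\sum_{s\in A,\,j\notin A}(w_{sj}-w_{js})=0$, and the expected increment of $\sum_{s\in A}p_s$ is*
$$b\sum_{s\in A,\ j\notin A}(w_{sj}h_s-w_{js}h_j). \tag{3}$$
*In particular, the expected increment of $p_s$ is $b\sum_{j\ne s}w_{js}(h_s-h_j)$.*

*Proof.* Sum each equation of (2) over $A$ and cancel the terms with both indices in $A$. This shows that each of the arrays $p_j\alpha_{js}$ and $p_j\beta_{js}$ has the same total in the two directions between $A$ and its complement. The expected amount moved from $s$ to $j$ through a play of $j$ is $b(w_{js}h_j-p_j\beta_{js})$. In the net amount entering $A$ the terms $p_j\beta_{js}$ cancel, which leaves (3). ■

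Suppose the $h_s$ are constant in time and not all equal, and let $M(k)=\sum_s p_s(k)h_s$. An algorithm is *absolutely expedient* if, in every such environment, $E[M(k+1)\mid p(k)]>M(k)$ whenever all $p_s(k)$ are positive. By Lemma 3.1 and (2), the expected increment of $M$ under (1) is
$$\frac b2\sum_{j\ne s}w_{js}(h_s-h_j)^2. \tag{4}$$
This is never negative, and it is positive if all $w_{js}$ are positive.

DEFINITION 3.2

*A fixed algorithm has* **order** *$\nu\ge0$ if there is $\gamma>0$ such that, for all positive $p$, all $j\ne s$ and all $r\in R$,*
$$\alpha_{js},\ \beta_{js}\le p_s(p_jp_s)^\nu,\qquad \phi_{js}\ge\gamma\, r\,p_s(p_jp_s)^\nu. \tag{5}$$

The basic example, with $\gamma=1$, is
$$\alpha_{js}=p_s(p_jp_s)^\nu,\qquad\beta=0. \tag{6}$$
Thus $L_{R-I}$ has order 0. The example $\alpha_{js}=\beta_{js}=p_jp_s^2$ of [15] has order 1 when $\rho>1/2$. An algorithm that has an order is absolutely expedient and keeps all probabilities positive. We assume neither continuity nor the additional conditions (13) and (17) of [15].

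## 4. Algorithms and analysis

We first describe the switching algorithm, which we call the *testing algorithm*. Round $n$ consists of the instants $n!\le k<(n+1)!$. In each round every player acts as follows, independently of the others.

1. At the first instant he makes an $L_{R-I}$ update with $b=1/2$.
2. He then takes an action $j$ of largest probability, draws an action $s$ uniformly, and draws $\eta$ uniformly from $(0,1)$.
3. At each remaining instant at which $p_s<p_j$ he makes a *test update*. This is (1) with $b=\eta$, $\alpha_{js}=p_jp_s^2$, $\alpha_{sj}=p_sp_j^2$ and all other functions zero. At the other instants he leaves $p$ unchanged. If $s=j$ we say that he *rests*.
4. At each instant $k$, with probability $2^{-k}$ and independently of everything else, he replaces the prescribed update by that of step 1.

All these updates satisfy (2) and preserve $\mathbf K^\circ$. By (4), steps 1–3 never decrease $M$ in expectation. Step 4 serves only to make the increase strict at every instant, so that the algorithm is absolutely expedient.

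We use the following notation. The $\sigma$-field $\mathcal F_k$ contains everything decided before the actions at instant $k$ are drawn. One-step expectations are conditional on $\mathcal F_k$, and $\mathcal Df$ is the expected increment of $f(P(k))$. The letters $c,C$ denote positive constants that do not depend on the state or the time.

Given a corner $a$, let $u=(i,s)$ range over the pairs with $s\ne a_i$. Put
$$x_u=p_{is},\qquad x=\sum_u x_u,\qquad \Delta_u=d^i(s,a_{-i})-d^i(a),\qquad U(a,\varepsilon)=\{P\in\mathbf K^\circ:x\le\varepsilon\}.$$
The opponents of $i$ play $a_{-i}$ with probability at least $1-x$. Hence
$$|h_{is}-h_{ia_i}-\Delta_u|\le2x. \tag{7}$$
For $-1/2\le z\le1$, $0<\kappa<1$ and $\lambda>0$, Taylor's formula gives
$$(1+z)^\kappa\le1+\kappa z-c_\kappa z^2,\qquad(1+z)^{-\lambda}\le1-\lambda z+C_\lambda z^2. \tag{8}$$
We may take $C_1=2$, since $(1+z)^{-1}=1-z+z^2/(1+z)$.

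Two lemmas are common to all the proofs. The first is standard.

*Lemma* 4.1. *Let $G_1\supset G_2\supset\cdots$ be events determined by the process, and let $c>0$. Almost surely, if $\Pr(G_k\mid\mathcal F_k)\ge c$ for infinitely many $k$, then every $G_n$ occurs.*

*Proof.* For $k\ge n$ we have $\Pr(G_n\mid\mathcal F_k)\ge\Pr(G_k\mid\mathcal F_k)$. By Lévy's zero-one law the left side tends to the indicator of $G_n$. ■

We apply this with $G_k$ independent of $k$, or with $G_k$ the event that a given set is visited at some instant from $k$ onwards.

*Lemma* 4.2. *Let each player $i$ use a fixed algorithm of order $\nu_i\ge0$, and let $\delta,\varepsilon>0$. There are $\ell\ge1$ and $c>0$ such that, if $p_{ia_i}(k)\ge\delta$ for all $i$, then*
$$\Pr\big(P(k+\ell)\in U(a,\varepsilon)\mid\mathcal F_k\big)\ge c.$$
*If all $\nu_i<1$, then also $P(k)\to a$ with positive probability.*

*Proof.* Choose $\mu>0$ with $\mu\ge\max_i\nu_i$. As long as $a$ is played, no $p_{ia_i}$ decreases. By (5), each $x_u$, $u=(i,s)$, is then multiplied at each play by at most $1-c_0r_ix_u^\mu$, where $c_0=\min_i b_i\gamma_i\delta^{\nu_i}$. So $x_u^{-\mu}$ grows by at least $\mu c_0r_i$.

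Draw the payoff vectors for the successive plays of $a$ in advance. By the strong law there is $t_0$ such that, with probability at least $1/2$, the first $t$ payoffs of every player sum to at least $td_*/2$ for all $t\ge t_0$. Fix such a sequence. After $t$ consecutive plays of $a$ we have $x\le Ct^{-1/\mu}$, and these plays have probability at least $\delta^{Nt}$. This proves the first claim.

If all $\nu_i<1$, take $\mu<1$. Given the payoff sequence, $a$ is played for ever with probability at least $\delta^N\prod_{t\ge1}\max(\delta^N,1-Ct^{-1/\mu})$, which is positive. ■

The last argument is the familiar one for $L_{R-I}$ [10, 14]. The tendency of noise to carry a learning process to the corners appears, for diffusions, in [5].

### 4.1 *The games that can be learnt*

In the next two lemmas all players follow steps 1–3 only, starting at the beginning of an arbitrary round from an arbitrary state in $\mathbf K^\circ$.

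During a test $p_j+p_s$ is constant and at least $1/m$. So $p_j>1/(2m)$ before each test update. The update multiplies $p_s$ by $1+Z$, where $Z=\eta rp_j^2$ if $s$ is played, $Z=-\eta rp_jp_s$ if $j$ is played, and $Z=0$ otherwise. Therefore $-1/4\le Z\le1$ and
$$EZ=\eta p_sp_j^2(h_s-h_j),\qquad d_*^2(2m)^{-4}\eta^2p_s\le EZ^2\le\eta^2p_sp_j^2. \tag{9}$$

A test update multiplies each probability by at least $3/4$ and raises its reciprocal by at most 2. Step 1 at most doubles a reciprocal. Hence $Y_n=\max_{i,s}1/p_{is}(n!)$ satisfies $Y_{n+1}\le2Y_n+2(n+1)!$. It follows that
$$Y_n\le3\,n! \tag{10}$$
for all $n$ beyond a deterministic value depending on the start.

*Lemma* 4.3. *There is $\varepsilon_0>0$ with the following property. If $a$ is a pure Nash equilibrium and a round begins in $U(a,\varepsilon_0)$, then $P(k)\to a$ with conditional probability at least $1/2$.*

*Proof.* Let $V=\sum_u\sqrt{x_u}$, so that $x\le V^2$. Put $\theta=1-d_*/8$, and suppose $V\le d_*/8$.

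In step 1, the action corresponding to $u$ is played with probability $x_u$. Otherwise $\sqrt{x_u}$ is multiplied by $\sqrt{1-r/2}\le1-r/4$. So the new value of $\sqrt{x_u}$ has expectation at most
$$x_u+(1-d_*/4)\sqrt{x_u}\le\theta\sqrt{x_u}.$$

Next consider a test update of player $i$ with $j=a_i$. Among the $x_u$ it changes only $p_s$. Since $a$ is an equilibrium, (7) gives $h_s-h_j\le2x$. By (8) and (9),
$$\mathcal D\sqrt{p_s}\le\eta p_s^{3/2}(x-c\eta).$$
So there is a constant $C_0$ such that the drift is non-positive when $\eta\ge C_0x$.

Choose $0<\lambda\le d_*/8$ with $NC_0\lambda^2/(1-\theta^2)\le1/4$. Let $t(k)$ count the step 1 updates of the team made before instant $k$, beginning with the given round. Stop at the first $k$ at which either

- $V>\lambda\theta^{t(k)}$, or
- some player has just drawn $\eta<C_0\lambda^2\theta^{2t(k)}$.

Before stopping, $x\le\lambda^2\theta^{2t(k)}<1/2$. Hence step 2 selects $j=a_i$, and every test has $\eta\ge C_0x$. So the stopped process $\theta^{-t(k)}V$ is a non-negative supermartingale.

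Choose $\varepsilon_0$ so that $V\le\lambda/4$ on $U(a,\varepsilon_0)$. The first cause of stopping has probability at most $1/4$ by the maximal inequality. The second has probability at most $\sum_t NC_0\lambda^2\theta^{2t}\le1/4$. If we never stop, then $V\to0$. ■

Say that a state is *$\delta$-spread* over a block $B$ if $p_{is}\ge\delta$ for all $i$ and all $s\in B_i$. A successful test brings in a new action without removing the old ones. This allows the team to reach profiles to which no improvement path leads.

*Lemma* 4.4. *Let $B$ be a block that is not closed, and let $\delta>0$. There are a strictly larger block $B'$, an integer $\ell$ and constants $\delta',c>0$ such that the following holds for all large $n$. If $P(n!)$ is $\delta$-spread over $B$, then $P((n+\ell)!)$ is $\delta'$-spread over $B'$ with conditional probability at least $c$.*

*Proof.* Take an improvement step from some $a\in B$ to $(s,a_{-i})$ with $s\notin B_i$. Form $B'$ by adding $s$ to $B_i$. Take $\ell$ from Lemma 4.2, applied to $L_{R-I}$ with $b=1/2$ and $\varepsilon=\Delta/4$. Put $n'=n+\ell-1$.

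A player rests with probability at least $1/m$, and this probability does not depend on the state. So the following events hold together with probability bounded below:

- everybody rests in rounds $n,\dots,n'-1$;
- after step 1 of round $n'$ the state lies in $U(a,\Delta/4)$;
- in round $n'$ player $i$ draws $s$ and $\eta\in[\Delta/16,\Delta/8]$, and the others rest.

When this test begins, every action of $B$ has probability at least $2^{-\ell}\delta$, and player $i$ has $j=a_i$. His opponents do not move during the test, so $h_s-h_j\ge\Delta/2$ throughout, by (7). By (8) and (9), each test update has
$$\mathcal D(1/p_s)\le-\eta p_j^2(\Delta/2-2\eta)\le-c_1,\qquad c_1=\Delta^2/(256m^2).$$

By (10), the test starts with $1/p_s\le6\,n'!$. Optional stopping shows that the expected number of test updates in the round is at most $6\,n'!/c_1$. The round offers $n'\cdot n'!-1$ instants for them. By Markov's inequality, for large $n$ the test reaches $p_s\ge p_j$ with probability at least $1/2$.

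At that moment $p_s\ge p_j\ge3/(8m)$, and nothing changes for the rest of the round. We may take $\delta'=\min(2^{-\ell}\delta,\,3/(8m))$. ■

**Theorem 4.1.**

1. *Let the game have the block property, and let all players use the testing algorithm. From every initial state in $\mathbf K^\circ$, $P(k)$ converges almost surely to a pure Nash equilibrium.*
2. *Suppose some strictly closed block contains no pure Nash equilibrium, and let $\zeta>0$. There is a nonempty open set of initial states in $\mathbf K^\circ$ from which every team of switching algorithms converges to a pure Nash equilibrium with probability at most $\zeta$.*

*Proof.* 1. By the Borel–Cantelli lemma, step 4 intervenes finitely often. Condition on its coin tosses, which are independent of the remaining randomness, and start at the first round after the last intervention. It is thus enough to treat steps 1–3 from an arbitrary round and state.

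Every state is $(1/m)$-spread over some block consisting of one profile. By the block property, a block without a pure equilibrium is not closed. So at most $\sum_i m_i$ applications of Lemma 4.4 lead to a state that is $\delta$-spread over a block containing a pure equilibrium $a$. Lemma 4.2, with everybody resting between the step 1 updates, then makes a round begin in $U(a,\varepsilon_0)$. From there Lemma 4.3 applies.

There are finitely many blocks, so $\delta$ and the lower bounds on the probabilities can be chosen independently of the state. Let $G$ be the event of convergence to a pure equilibrium. We have shown that $\Pr(G\mid\mathcal F_{n!})\ge c>0$ for all large $n$. Lemma 4.1 gives $\Pr(G)=1$.

2. Let $B$ be the block and put $y=\sum_i\sum_{s\notin B_i}p_{is}$. When $y=0$, we have $h_{is}<h_{ij}$ for all $i$, all $s\notin B_i$ and all $j\in B_i$. By compactness this persists for $y\le\varepsilon$, for some $\varepsilon\in(0,1)$.

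At such a state apply Lemma 3.1 to $A=S_i\setminus B_i$. Choose a number $h$ that separates the payoffs of the actions in $A$ from those in $B_i$. Then (3) is at most $bh\sum(w_{sj}-w_{js})=0$, whichever update is used. Hence $y$, stopped on exceeding $\varepsilon$, is a non-negative supermartingale. If initially $y<\zeta\varepsilon$, it exceeds $\varepsilon$ with probability at most $\zeta$. Every pure equilibrium has $y\ge1$, so the claim follows. ■

COROLLARY 4.1

*For a game without ties the following are equivalent.*

1. *The game has the block property.*
2. *Some team of switching algorithms, possibly designed for this game, converges almost surely to a pure Nash equilibrium from every state in $\mathbf K^\circ$.*
3. *The team using the testing algorithm does so.*

*Remark* 4.1. Part 2 of the theorem carries the stability principle of [16] over to arbitrary sequences of updates (1). Part 1 shows that, without ties, it is the only obstruction. Continuous-time dynamics are known to drift away from certain closed sets of profiles that are not products [1, 4]. The testing algorithm escapes from every equilibrium-free closed set of a game with the block property. In Example 2.1 it converges to $(4,4)$ however near the six-cycle it starts.

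### 4.2 *Fixed algorithms*

We now let player $i$ use a fixed algorithm of order $\nu_i$, with constants $b_i$ and $\gamma_i$. For $u=(i,s)$ put $\nu_u=\nu_i$, and define $Z_u$ by $x_u(k+1)=x_u(k)(1+Z_u)$.

*Lemma* 4.5. *Let $u=(i,s)$, write $\nu,b,\gamma$ for the constants of player $i$, and suppose $\nu\ge1$. On $U(a,1/2)$ we have $-1/2\le Z_u\le1$ and*
$$EZ_u=b\,x_u^\nu(\omega_u\Delta_u+e_u),\qquad\gamma(1-x)^{1+\nu}\le\omega_u\le2,\quad|e_u|\le6x, \tag{11}$$
$$4^{-1-\nu}\gamma^2d_*^2\,b^2x_u^{2\nu-1}\le EZ_u^2\le2b^2x_u^{2\nu-1}. \tag{12}$$
*Suppose further that $\Delta_u>0$, and that $\nu>1$ or $b<\gamma\Delta$. Then $\Pr(P(k)\to a)=0$.*

*Proof.* By (5), $\gamma(p_jp_s)^{1+\nu}\le w_{js}\le2(p_jp_s)^{1+\nu}$. Put $\omega_u=w_{a_is}/x_u^{1+\nu}$ and apply Lemma 3.1. By (7) the term $j=a_i$ contributes at most $4x$ to $|e_u|$. The other terms contribute at most $2x$. This gives (11).

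If $s$ is played, which has probability $x_u$, then
$$b\gamma r\,2^{-1-\nu}x_u^{\nu-1}\le Z_u\le b\,x_u^{\nu-1}.$$
Otherwise $-bx_u^\nu\le Z_u\le0$. These bounds give the range of $Z_u$ and (12). They also give $E[Z_u^2/(1+Z_u)]\le b^2x_u^{2\nu-1}(1+2x)$. Hence
$$\mathcal D(1/x_u)\le-b\,x_u^{\nu-1}\big[\omega_u\Delta_u-6x-b\,x_u^{\nu-1}(1+2x)\big].$$

Under the further hypotheses, the bracket is positive in a neighbourhood of $a$. So $1/x_u$, started at any instant and stopped on leaving that neighbourhood, is a non-negative supermartingale. It is therefore almost surely bounded, which excludes convergence to $a$. ■

The use of a reciprocal probability to show that a rare good action recovers is borrowed from the analysis of one-player algorithms with quadratic slowing [8]. In a game there is a further difficulty. An action that ties at a corner may be favoured by the occasional deviations of the other players. The next lemma deals with this under the hypothesis
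$$1\le\nu_i<2\ \text{ for all } i,\qquad b_i<\gamma_i\Delta\ \text{ whenever }\nu_i=1. \tag{13}$$

*Lemma* 4.6. *Assume (13), and fix $\sigma$ with $\max_i\nu_i<\sigma<2$. For a corner $a$, let $I=\{u:\Delta_u>0\}$ and $J=\{u:\Delta_u\le0\}$, and put*
$$H=\sum_{u\in J}x_u^{\sigma-\nu_u}-\sum_{u\in I}x_u.$$
*There are $\varepsilon\in(0,1/8]$ and $c>0$ such that on $U(a,\varepsilon)$*
$$\mathcal DH\le-c\Big(\sum_{u\in J}x_u^{\sigma+\nu_u-1}+\sum_{u\in I}x_u^{1+\nu_u}\Big). \tag{14}$$

*Proof.* For $u\in J$ we have $0<\sigma-\nu_u<1$. By (8), (11) and (12),
$$\mathcal Dx_u^{\sigma-\nu_u}\le6x_u^\sigma x-c\,x_u^{\sigma+\nu_u-1}.$$
For $u\in I$ and small $x$, (11) gives $\mathcal D(-x_u)\le-c\,x_u^{1+\nu_u}$.

The positive terms add up to at most $6x^{\sigma+1}$. Every exponent in (14) is less than $\sigma+1$, because $\nu_u<2$ and $\nu_u<\sigma$. Moreover some $x_u$ is at least $x/(Nm)$. So for small $x$ the positive terms are absorbed by half of the negative ones. ■

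**Theorem 4.2.** *Assume (13). In any game, and from any initial state in $\mathbf K^\circ$, the following hold.*

1. *Every pure Nash equilibrium, strict or not, is the limit of $P(k)$ with positive probability. This probability tends to one as the initial state approaches the equilibrium.*
2. *Almost surely, either $P(k)$ converges to a pure Nash equilibrium, or its limit points include all the corners of a cycle of improvement steps. In a game with the finite improvement property the first alternative has probability one.*
3. *If all the orders equal $\nu$, then almost surely on the event $P(k)\to a$,*
$$\|P(k)-a\|\le k^{-1/(2\nu-1)+o(1)}.$$

*Proof.* 1. At an equilibrium $I$ is empty, so $H\ge x$. Stopped on leaving $U(a,\varepsilon)$, $H$ is a non-negative supermartingale. From a state $P$ in this set, the probability of ever leaving is at most $H(P)/\varepsilon$. The expected total decrease of $H$ is finite, so by (14) we have $x\to0$ almost surely on the event of never leaving. This proves the second assertion. The first follows from it by Lemma 4.2.

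2. Let $a$ be a corner that is not an equilibrium. Start so near $a$ that $x\le\varepsilon/16$ and $H\le\varepsilon/8$. Let $\tau$ be the first instant at which
$$\sum_{u\in I}x_u>\varepsilon/16\qquad\text{or}\qquad\sum_{u\in J}x_u>\varepsilon/2.$$
Before $\tau$ the state is in $U(a,\varepsilon)$. No $x_u$ more than doubles in one step. So up to and including $\tau$ we have $x\le1/4$ and $\sum_Ix_u\le\varepsilon/8$, and consequently
$$H+\varepsilon/8\ge\sum_{u\in J}x_u\ge0.$$

The left side, stopped at $\tau$, is a supermartingale with initial value at most $\varepsilon/4$. So the second cause of stopping has probability at most $1/2$. On $\{\tau=\infty\}$, (14) forces $P(k)\to a$, which has probability zero by Lemma 4.5.

Thus, with probability at least $1/2$, some $u=(i,s)\in I$ has $x_u(\tau)\ge\varepsilon/(16Nm)$, while $p_{la_l}(\tau)\ge3/4$ for every player $l$. Apply Lemma 4.2 at time $\tau$ to the corner $(s,a_{-i})$. For each $\varepsilon'>0$, the process then visits $\bigcup_{a'}U(a',\varepsilon')$ with probability bounded below, where $a'$ ranges over the ends of the improvement steps from $a$.

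Now use Lemma 4.1, letting $\varepsilon'$ run through a sequence tending to zero. Almost surely the following hold.

- If a non-equilibrium corner is a limit point, so is the end of some improvement step from it.
- Some corner is a limit point. This is because Lemma 4.2 applies at every state, with $\delta=1/m$ and a suitable corner.
- If a pure equilibrium is a limit point, then it is the limit, by part 1.

So if $P(k)$ does not converge to a pure equilibrium, its limit corners form a nonempty finite set in which every element has an improvement step to another. Such a set contains a cycle.

3. By part 2 we may assume that $a$ is an equilibrium. Put $\kappa=\sigma-\nu$ and $q=\kappa/(2\nu-1)$. Then (14) gives $\mathcal DH\le-cH^{1+1/q}$.

Fix $n$. For $k\ge n$ let $H_k=H(P(k))$ if $P(n),\dots,P(k)$ all lie in $U(a,\varepsilon)$, and let $H_k=0$ otherwise. This is a non-negative supermartingale. Jensen's inequality gives $EH_{k+1}\le EH_k-c(EH_k)^{1+1/q}$ for the unconditional means, so $EH_k=O(k^{-q})$. By the maximal inequality,
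$$\Pr\Big(\sup_{k\ge2^t}H_k>t^2\,2^{-tq}\Big)=O(t^{-2}).$$
Hence $H_k=O(k^{-q}\log^2k)$ almost surely. If $P(k)\to a$, then for some $n$ we have $H_k=H(P(k))$ for all $k\ge n$. Since $x_u\le H^{1/\kappa}$, the claim follows. ■

*Remark* 4.2. Two questions are left open in [15, Remark 4.2]: whether mixed equilibria attract the algorithm, and whether it can cycle. Part 2 addresses both for the algorithms satisfying (13). A non-pure state is almost surely not the limit, and non-convergence requires a cycle of strict improvements. Part 1 contrasts with the noisy regularised dynamics of [5], where only strict equilibria are stochastically asymptotically stable.

The following theorem shows that no part of (13) can be dropped.

**Theorem 4.3.** *Let the players use any fixed algorithms with a common order $\nu$ and a common parameter $b$, and start anywhere in $\mathbf K^\circ$.*

1. *If $\nu<1$, then in every game every corner is the limit with positive probability.*
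2. *If $\nu=1$, then for each $b$ there is a common payoff game in which a non-equilibrium corner is the limit with positive probability.*
3. *There is a game with four players, two actions each and the finite improvement property, in which $P(k)$ almost surely has no limit if $\nu>2$. The same holds if $\nu=2$ and $b$ is small enough.*

*Proof.* 1. This is the last assertion of Lemma 4.2.

2. Take a non-constant deterministic common payoff with values in $[1-\zeta,1]$, where $\zeta\le\min(1/2,1-\rho)$. Let $a$ be a corner that is not an equilibrium, and let $V=\sum_u\sqrt{x_u}$. By (8), (11) and (12),
$$\mathcal DV\le\sum_ux_u^{3/2}\big(b(\zeta+3x)-cb^2\big),$$
with $c$ independent of $\zeta$. Choose $\zeta<cb/2$. Near $a$ the drift is then at most $-c'\sum_ux_u^{3/2}$ with $c'>0$. The proof of Theorem 4.2(1) applies with $V$ in place of $H$.

3. Let $S_i=\{0,1\}$ and $\zeta=(1-\rho)/4$. Take the deterministic payoffs $d^i(a)=1-\zeta+\zeta a_ig_i(a)$, where
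$$\begin{aligned}g_1&=\max(a_2,a_3)-2a_3a_4,&\quad g_3&=2\max(a_1,a_2)-1,\\ g_2&=\max(a_1,a_3)-2a_3a_4,& g_4&=2\max(a_1,a_2,a_3)-1.\end{aligned}$$
Raising $a_i$ is an improvement when $g_i>0$, and lowering it is one when $g_i<0$.

Let $T$ consist of $0000$, $0001$ and the profiles with $a_3=a_4=1$. Every improvement step from $T$ lowers a coordinate and stays in $T$. Outside $T$ all the $g_i$ are non-negative, except that $g_3<0$ at $0010$, and that step enters $T$. So every step between two profiles outside $T$ raises a coordinate, and there is no cycle. Outside $T$, player 3 or player 4 can improve. Within $T$, only $0000$ has no improvement step. Thus $0000$ is the only pure equilibrium.

By Lemmas 4.1 and 4.2 some corner is almost surely a limit point, so a limit must be a corner. By Lemma 4.5 it must be $0000$. Write $x_i=p_{i1}$. For $x\le1/2$,
$$h_{11}-h_{10}=\zeta(x_2+x_3-x_2x_3-2x_3x_4)\ge\zeta x_2.$$
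Lemma 3.1 and (5) give $EZ_1\ge cb\,x_1^\nu x_2$. By symmetry, $EZ_2\ge cb\,x_2^\nu x_1$.

Put $V=x_1^{1-2\nu}+x_2^{1-2\nu}$. By (8) and (12),
$$\mathcal DV\le-cb\,(x_1^{1-\nu}x_2+x_2^{1-\nu}x_1)+Cb^2\le-cb\,\min(x_1,x_2)^{2-\nu}+Cb^2,$$
with $c$ and $C$ independent of $b$. In either of the stated cases this is non-positive near $0000$. As in Lemma 4.5, $V$ is then almost surely bounded on the event that the process eventually stays near $0000$. But $V\to\infty$ if $P(k)\to0000$, so this convergence has probability zero. ■

COROLLARY 4.2

*Consider fixed algorithms of a common order $\nu$. They converge almost surely to a Nash equilibrium in every game with the finite improvement property, for every $b\in(0,1)$, if and only if $1<\nu<2$. They do so for all $b$ below a threshold depending on the game if and only if $1\le\nu<2$.*

## 5. Discussion

The convergence theorem of [15] concerns a limiting ODE in weighted potential games. We have replaced it by two almost sure statements about the algorithms themselves. If the players may switch between updates, a pure equilibrium is found in every game with the block property, and among games without ties no larger class is possible. If each player keeps to one update, the rule (6) with $\nu=3/2$, for example, finds a pure equilibrium in every generalised ordinal potential game. It needs no clock, no memory beyond the current strategy and no tuning of $b$.

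The range $1<\nu<2$ has a simple explanation. By (11) and (12), the sampling noise acts on an action of small probability $x$ like a payoff penalty of order $x^{\nu-1}$. When $\nu>1$, this penalty is smaller than any true gain, so a better action is never lost. When $\nu<2$, it is larger than the gain of order $x$ created by the deviations of the other players, so a non-strict equilibrium remains stable.

The results have some limits. For games with ties, the sufficient condition of Theorem 4.1 concerns closed blocks and the necessary one concerns strictly closed blocks, and we have not closed this gap. The necessity is proved for updates of the form (1), (2), and not for every conceivable absolutely expedient rule. The testing algorithm needs a common count of the plays, and its long rounds make it slow. The rate in Theorem 4.2 is asymptotic and does not bound the time taken to approach an equilibrium. Finally, we do not know whether a fixed algorithm with continuous $\alpha$ and $\beta$ can succeed in all weakly acyclic games.
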